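# Distributed RISE-based Target Tracking on Undirected Networks with Gains Logarithmic in the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—A distributed controller based on the Robust Integral of the Sign of the Error (RISE) is developed whose gains grow only logarithmically with the number of agents $N$. Each agent passes the sign of one 1-hop error per axis through a leaky integrator, and no messages are exchanged. The agents are heterogeneous second-order systems with known control effectiveness and twice continuously differentiable uncertainties that obey common bounds. On every connected undirected graph with unit weights, the controller yields semi-global exponential target tracking with a continuous input. Once the integrator bandwidth exceeds a multiple of $\log N$, the bounds on input amplitude, individual overshoot, and convergence rate do not depend on the graph. The proof uses a new $P$-function whose weights are generated by the tracking errors themselves. A matching worst-case lower bound is established for identical 1-hop laws made of Lipschitz feedback and an integrated signum. For these laws, size-independent transients require gains of order $\log N$ on binary trees, and of order $N$ on paths if the signum is removed or integrated twice.

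## I. Introduction

In multi-agent target tracking, a team must follow an uncooperative target that only a few of its members can sense. RISE control suits this task because it rejects smooth unknown disturbances exactly with a continuous input [2], and does so at an exponential rate [3]. The RISE design for networks in [4] used 2-hop information. Nino, Patil, Edwards, and Dixon [1] reduced this to one hop by placing the graph interaction matrix in the Lyapunov function.

Local information does not by itself make a controller scalable. The analysis in [1] uses norms of the whole ensemble and the smallest eigenvalue of the interaction matrix. Both deteriorate as the network grows, and Section VI shows that the loss is real: on a path, the controller of [1] is unstable unless its gains satisfy $k_3\geq k_1N$.

Similar obstacles are known elsewhere. Linear consensus of order three or more, which includes second-order agents under integral control, loses stability at fixed gains as the algebraic connectivity vanishes [5]. Serial consensus avoids this, but in general uses several hops [6]. Identical controllers with relative measurements and a fixed sampling period are string unstable [7]. The exact distributed differentiators in [8] use communication, graph-dependent gains, and a scale factor proportional to $\sqrt N$. Protocols that apply the sign of the neighborhood error directly [9]–[11] give up continuity of the input.

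This paper determines how fast the gains of a 1-hop RISE-type controller must grow if the transient of every agent is to be independent of the network. The controller of [1] is changed in two ways: all linear terms are deleted, and the integrator is given a leak. The leak supplies damping that is not multiplied by the interaction matrix. For one agent the result is a relay followed by a first-order lag, whose local stability is classical [12], [13].

The difficulty lies in the network. A relay without lag always pushes the largest error toward zero. With a lag, an agent can overshoot its neighbors, and overshoots can accumulate along the graph. To control this effect, the $P$-functions of [1], [3] are weighted at each agent by the hyperbolic cosine of that agent's own scaled error. The resulting Lyapunov function is exponentially large in the worst error, so polynomial losses in $N$ become logarithmic. Exponential weights in energy estimates are familiar from heat kernel bounds [14]. Here the weight depends on the solution.

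The contributions are as follows.

1. Semi-global exponential tracking with graph-independent bounds is obtained from one sign per axis and a bandwidth of order $\log N$ (Theorem 1). The graph must be undirected and connected to the target, and may switch with a dwell time. For non-unit weights, $N$ is replaced by a resistance parameter $\kappa$.
2. On a static graph, the design tolerates noise, sampling, and heterogeneous delays that are polynomially small in $\kappa$, at the cost of a residual error (Theorem 2).
3. The order $\log N$ is optimal in the worst case among identical 1-hop laws built from Lipschitz feedback and an integrated signum (Theorem 3). This class includes the controller of [1]. It does not include laws that use communication, fractional powers, or exact differentiators.

## II. Preliminaries

### A. Notation

The maximum norm of a vector is denoted by $|\cdot|$, and derivatives of maps carry the induced norms. Scalar functions such as $\operatorname{sgn}$ and $\cosh$ act element-wise, and $fg$ is the element-wise product of two vectors. The vector of ones is $\mathbf 1$, $\operatorname{sat}$ is the saturation to $[-1,1]$, and $a_+\triangleq\max\{a,0\}$. Three constants are fixed throughout:
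$$\varepsilon\triangleq 1/100,\qquad \Phi\triangleq 6/5,\qquad \gamma\triangleq 1/1500 .$$
No attempt is made to optimize constants.

### B. Nonsmooth Analysis

Solutions are understood in the sense of Filippov [17]. For the systems below, this means that each scalar $\operatorname{sgn}(s)$ is replaced by a measurable $\sigma\in[-1,1]$ that equals $\operatorname{sgn}(s)$ when $s\neq0$. Solutions exist locally and can be continued while they remain bounded.

An absolutely continuous function $s$ has zero derivative almost everywhere (a.e.) on each of its level sets. Hence $\frac{d}{dt}|s|=\sigma\dot s$ a.e., whichever $\sigma$ is selected. All differential relations below hold a.e.

### C. Algebraic Graph Theory

The agents are indexed by $\mathcal V\triangleq\{1,\dots,N\}$ and the target by $0$. The edge weights satisfy $a_{ij}=a_{ji}\geq0$ and $a_{ii}=0$. Agent $i$ is *pinned* if it senses the target, that is, if $a_{i0}>0$. Unless stated otherwise, $f\in\mathbb R^N$ is extended by $f_0=0$. The interaction matrix $H$ is defined by
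$$(Hf)_i\triangleq\sum_{j=0}^N a_{ij}(f_i-f_j),\qquad i\in\mathcal V .$$

Let $\mathcal E$ contain every edge once, with an arbitrary orientation, including the edges at the target. On an edge $(i,j)$, write $a\triangleq a_{ij}$, $\nabla f\triangleq f_i-f_j$, and $\bar f\triangleq(f_i+f_j)/2$. Then
$$f^\top Hg=\sum_{\mathcal E}a\,\nabla f\,\nabla g,\qquad \nabla(fg)=\bar f\,\nabla g+\bar g\,\nabla f. \tag{1}$$
If every agent is joined to the target by a path, $H$ is positive definite. The total weight and the largest effective resistance to the target are then
$$\mathfrak a\triangleq\sum_{\mathcal E}a,\qquad \mathfrak r\triangleq\max_i\,(H^{-1})_{ii}.$$

**Lemma 1.** For all $f\in\mathbb R^N$,
$$|f|^2\leq\mathfrak r\,f^\top Hf,\qquad |f|\leq\mathfrak r\sum_i|(Hf)_i| .$$
Moreover, $\mathfrak{ar}\geq1$, and $\mathfrak{ar}\leq N^3$ if all edges have unit weight.

*Proof:* By the Cauchy–Schwarz inequality, $(H^{-1})_{ii}=\max_{f\neq0}f_i^2/(f^\top Hf)$. This gives the first bound and $\mathfrak r\geq1/H_{ii}\geq1/\mathfrak a$. Positive definiteness gives $|(H^{-1})_{ij}|\leq\mathfrak r$, and hence the second bound. For unit weights, summing $\nabla f$ along a path from $i$ to $0$ gives $f_i^2\leq Nf^\top Hf$. Thus $\mathfrak r\leq N$, while $\mathfrak a\leq N^2$. ∎

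## III. Problem Formulation

### A. System Dynamics

As in [1], agent $i$ obeys
$$\ddot q_i=f_i(q_i,\dot q_i,t)+g_i(q_i,\dot q_i,t)u_i+d_i(t),\qquad q_i\in\mathbb R^n. \tag{2}$$
The drift $f_i$, the disturbance $d_i$, and the target trajectory $q_0$ are unknown. The continuous matrix $g_i$ has full row rank, and its right pseudoinverse $g_i^+$ is available to agent $i$. With the tracking error $e_i\triangleq q_0-q_i$, the uncertainty is collected in
$$F_i(e_i,\dot e_i,t)\triangleq\ddot q_0-f_i(q_0-e_i,\dot q_0-\dot e_i,t)-d_i .$$

**Assumption 1.** Each $F_i$ is of class $C^2$. There is a known nondecreasing function $\rho:[0,\infty)\to[1,\infty)$, independent of $i$ and $N$, such that $F_i$ and its first two derivatives have norm at most $\rho(b)$ whenever $|e_i|,|\dot e_i|\leq b$ and $t\geq0$.

This holds if $q_0\in C^4$ and $d_i\in C^2$ are bounded together with those derivatives, and $f_i\in C^2$ is bounded with its first two derivatives on bounded sets of states, all uniformly in $t$ and $i$. It is the setting of [1] with bounds common to all agents.

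**Assumption 2.** The graph is piecewise constant, with switching times at least $\tau_d>0$ apart ($\tau_d=\infty$ for a static graph). Each graph is undirected, joins every agent to the target by a path, and satisfies $\mathfrak{ar}\leq\kappa$ for a known $\kappa$.

By Lemma 1, $\kappa=N^3$ serves for all such graphs with unit weights.

### B. Control Objective

Agent $i$ senses the relative quantities
$$\eta_i\triangleq\sum_{j=0}^Na_{ij}(q_j-q_i),\qquad \dot\eta_i\triangleq\sum_{j=0}^Na_{ij}(\dot q_j-\dot q_i).$$
Fix a desired rate $\alpha>0$ and a radius $R>0$. The state $z\triangleq(e_i,\dot e_i)_{i\in\mathcal V}$ is measured at the worst agent:
$$\|z\|\triangleq\max_{i\in\mathcal V}\left(|e_i|+\alpha^{-1}|\dot e_i|\right).$$
The objective is a continuous input under which every solution with $\|z(t_0)\|\leq R$ converges at rate $\alpha$, within an envelope that does not depend on the network.

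## IV. Control Design

The controller is
$$u_i=g_i^+\hat\nu_i,\qquad \dot{\hat\nu}_i=\omega\left(\beta\sigma_i-\hat\nu_i\right),\qquad \sigma_i=\operatorname{sgn}(\dot\eta_i+\alpha\eta_i), \tag{3}$$
with $|\hat\nu_i(t_0)|\leq\beta$. It follows that $|\hat\nu_i|\leq\beta$ and $|\dot{\hat\nu}_i|\leq2\beta\omega$. The amplitude $\beta$ and the bandwidth $\omega$ are selected to satisfy
$$\beta\geq10\bar\rho+50\alpha^2R,\qquad \omega\geq300\chi/\beta, \tag{4}$$
where
$$\bar\rho\triangleq\rho(\max\{2,4\alpha\}R),\qquad \Lambda\triangleq\max\{4\alpha R,2\beta\},\qquad \chi\triangleq(\bar\rho+\alpha)\Lambda^2 .$$
None of these quantities involves the graph.

Define $r_i\triangleq\dot e_i+\alpha e_i$ and $\Delta_i\triangleq F_i+\alpha\dot e_i$. Along each axis, the arguments of the signum functions form the vector $Hr$. From (2) and (3), $\ddot e_i=F_i-\hat\nu_i$ and $\dot r_i=\Delta_i-\hat\nu_i$. Differentiating and eliminating $\hat\nu_i$ yields the closed-loop error system
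$$\ddot r_i=-\omega\dot r_i-\omega\beta(\sigma_i-h_i),\qquad h_i\triangleq\beta^{-1}\left(\Delta_i+\omega^{-1}\dot\Delta_i\right). \tag{5}$$
The term $-\omega\dot r_i$ comes from the leak. It damps the error relative to the target, although an unpinned agent cannot measure that error.

For a maximal solution with $\|z(t_0)\|\leq R$, the initial values satisfy $|r_i(t_0)|\leq\alpha R$. Let $\mathcal I$ be the largest interval starting at $t_0$ on which the solution exists and $\max_i|r_i|<2\alpha R$.

**Lemma 2.** Under Assumption 1 and (4), the following bounds hold on $\mathcal I$ for any measurable $\sigma_i$ with $|\sigma_i|\leq1$:
$$|e_i|\leq2R,\quad|\dot e_i|\leq4\alpha R,\quad|\dot r_i|\leq\Phi\beta,\quad|h_i|\leq\tfrac15,\quad|\dot h_i|\leq\varepsilon\omega .$$

*Proof:* The first two bounds follow from $\dot e_i=r_i-\alpha e_i$. They give $|\Delta_i|\leq\bar\rho+4\alpha^2R\leq\beta/10$, so $|\dot r_i|\leq\Phi\beta$ and $|\ddot e_i|\leq2\beta$.

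The argument of $F_i$ therefore moves with speed at most $\Lambda$. Hence $|\dot\Delta_i|\leq(\bar\rho+\alpha)\Lambda\leq\chi\leq\beta\omega/300$, which gives $|h_i|\leq1/5$.

Since $\ddot e_i$ is locally Lipschitz, so is $h_i$. Also, $|\dddot e_i|\leq\bar\rho\Lambda+2\beta\omega\leq3\beta\omega$. Using $\omega\geq1$ and $3\beta\leq\Lambda^2$, the chain rule gives
$$|\ddot\Delta_i|\leq\bar\rho\Lambda^2+3(\bar\rho+\alpha)\beta\omega\leq2\chi\omega .$$
Thus $|\dot h_i|\leq3\chi/\beta\leq\varepsilon\omega$. ∎

## V. Stability Analysis

Lemma 2 allows the $n$ axes to be analyzed separately. Fix one axis, and let $r,\sigma,h\in\mathbb R^N$ collect the corresponding components. Define
$$x\triangleq\frac{\varepsilon\omega}{\beta}\,r,\qquad v\triangleq\frac{\dot r}{\beta},\qquad s\triangleq Hx,\qquad \varphi\triangleq\sigma-h .$$
A prime denotes $\omega^{-1}\frac{d}{dt}$. On $\mathcal I$, (5) becomes
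$$x'=\varepsilon v,\qquad v'=-v-\varphi,\qquad |v|,|\varphi|\leq\Phi,\quad|h|\leq\tfrac15,\quad|h'|\leq\varepsilon, \tag{6}$$
where $\sigma_i=\operatorname{sgn}(s_i)$ whenever $s_i\neq0$.

Let $c\triangleq\cosh x$ and $y\triangleq\sinh x$, with $c_0=1$ and $y_0=0$. The weighted $P$-function is
$$P\triangleq\sum_{i\in\mathcal V}c_i\left(|s_i|-h_is_i\right). \tag{7}$$
Three related quantities are
$$S\triangleq\sum_{i\in\mathcal V}c_i|s_i|,\qquad W\triangleq y^\top Hx,\qquad K\triangleq\sum_{\mathcal E}a\,\bar c\,(\nabla v)^2 .$$
By (6), $\frac45S\leq P\leq\Phi S$. Weights produce extra terms whenever they are moved through $H$. The next lemma bounds those terms with constants that do not involve the graph.

**Lemma 3.** For all $x,v\in\mathbb R^N$, $0\leq W\leq S$, and
$$\sum_{\mathcal E}a|\nabla c||\nabla v|\leq\sum_{\mathcal E}a|\nabla y||\nabla v|\leq\sqrt{WK}, \tag{8}$$
$$\sum_{i\in\mathcal V}\left|(Hy)_i-c_is_i\right|\leq W. \tag{9}$$

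*Proof:* By (1), $W=\sum_{\mathcal E}a\nabla y\nabla x\geq0$. Also, $W=\sum_iy_is_i\leq S$.

The inequality $|\sinh|\leq\cosh$ gives $|\nabla c|\leq|\nabla y|$. Convexity of $\cosh$ gives $|\nabla y|\leq\bar c\,|\nabla x|$, so $(\nabla y)^2/\bar c\leq\nabla y\nabla x$. The Cauchy–Schwarz inequality now yields (8).

Comparing the Taylor remainders of $\sinh$ and $\cosh$ in integral form gives
$$|y_j-y_i-c_i(x_j-x_i)|\leq c_j-c_i-y_i(x_j-x_i).$$
The right-hand sides for $(i,j)$ and $(j,i)$ add up to $\nabla y\nabla x$. Multiplying by $a_{ij}$ and summing over all ordered pairs proves (9). ∎

The size of the state is measured by the graph-independent function
$$Y\triangleq\mathrm e^{|x|}-1+|v|^2 .$$

**Proposition 1.** Suppose (6) holds on $[t_1,t_2]$, and the graph is constant on $(t_1,t_2)$ and satisfies Assumption 2. Then
$$Y(t_2)\leq2\cdot10^4\,\kappa\left(1+|x(t_1)|\right)Y(t_1)\,\mathrm e^{-\gamma\omega(t_2-t_1)}. \tag{10}$$

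*Proof:* Let $Z\triangleq\sum_ic_iv_is_i+y^\top Hv$, so that $W'=\varepsilon Z$. Consider the Lyapunov function candidate
$$V\triangleq\varepsilon^{-1}W+Z+8\left(\tfrac{\varepsilon}{2}K+P\right).$$
By (8), $|Z|\leq\Phi S+\sqrt{WK}\leq\Phi S+25W+\varepsilon K$. Therefore,
$$3\varepsilon(W+S+K)\leq V\leq136S+5\varepsilon K. \tag{11}$$

*Step 1: dissipation of $S$.* Differentiating along (6) gives
$$(\varepsilon^{-1}W+Z)'=-\sum_i\varphi_i\left(c_is_i+(Hy)_i\right)+\varepsilon\Big(\sum_iy_iv_i^2s_i+2(cv)^\top Hv\Big).$$
Since $\sigma_is_i=|s_i|$, the sum $\sum_ic_i\varphi_is_i$ equals $P$. By (9),
$$\sum_i\varphi_i\left(c_is_i+(Hy)_i\right)\geq2P-\Phi W\geq\tfrac25S .$$
By (1) and (8), $(cv)^\top Hv\leq K+\Phi\sqrt{WK}$. The expression multiplying $\varepsilon$ is thus at most $\Phi^2S+2K+2\Phi\sqrt{WK}\leq3S+3K$. Hence,
$$(\varepsilon^{-1}W+Z)'\leq-\tfrac25S+3\varepsilon(S+K). \tag{12}$$

*Step 2: dissipation of $K$.* Let $X\triangleq\sum_{\mathcal E}a\,\bar c\,\nabla\varphi\nabla v$. Since $|c_i'|\leq\varepsilon\Phi c_i$,
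$$K'\leq-2K-2X+\varepsilon\Phi K .$$
Using $|s_i|'=\sigma_is_i'$, followed by (1) and (8),
$$P'\leq\varepsilon(c\varphi)^\top Hv+\varepsilon\Phi P+\varepsilon S\leq\varepsilon\left(X+\Phi\sqrt{WK}+(\Phi^2+1)S\right).$$
The terms in $X$ cancel in $\frac\varepsilon2K'+P'$. With $\Phi\sqrt{WK}\leq\frac12K+\frac12\Phi^2S$, this gives
$$\left(\tfrac\varepsilon2K+P\right)'\leq\varepsilon\left(-0.49K+3.2S\right). \tag{13}$$
Combining (11)–(13) yields
$$V'\leq-0.1S-0.9\,\varepsilon K\leq-V/1360. \tag{14}$$

*Step 3: comparison of $V$ and $Y$.* Since $|s_i|\leq2H_{ii}|x|$ and $\sum_iH_{ii}\leq2\mathfrak a$,
$$S\leq4\mathfrak a|x|\mathrm e^{|x|}\leq4\mathfrak a(1+|x|)Y .$$
Since $|v|\leq\Phi$, also $K\leq4\mathfrak a\,\mathrm e^{|x|}|v|^2\leq6\mathfrak aY$.

For the converse, let $f\triangleq2\sinh(x/2)$. The Cauchy–Schwarz inequality and $\cosh^2(\xi/2)\leq\cosh\xi$ give $(\nabla f)^2\leq\nabla y\nabla x$. Lemma 1 then yields
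$$2(\cosh|x|-1)=|f|^2\leq\mathfrak rW,\qquad|x|\leq\mathfrak rS,\qquad|v|^2\leq\mathfrak rK .$$
Because $\mathrm e^{\xi}-1\leq\xi+2(\cosh\xi-1)$, it follows that $Y\leq\mathfrak r(W+S+K)$. Using (11),
$$Y\leq34\,\mathfrak rV,\qquad V\leq545\,\mathfrak a(1+|x|)Y. \tag{15}$$
Integrating (14) and applying (15) proves (10). ∎

The graph enters (10) only through the factor $\kappa$. Since $Y$ is exponential in $|x|$, this factor changes the bound on $|x|$ by at most $\ln\kappa$. To state the main result, define
$$p\triangleq\frac{\varepsilon\alpha R\omega}{\beta},\qquad\Gamma\triangleq2\cdot10^4\,\kappa(1+2p).$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and let the gains satisfy (4) and
$$4\ln(2\Gamma)\leq\min\{p,\ \gamma\omega\tau_d\}. \tag{16}$$
Then every maximal solution of (2), (3) with $\|z(t_0)\|\leq R$ exists on $[t_0,\infty)$ and satisfies
$$\|z(t)\|\leq R\min\left\{6,\ 47\,\mathrm e^{-\alpha(t-t_0)}\right\},\qquad|g_iu_i|\leq\beta,\qquad\left|\tfrac{d}{dt}(g_iu_i)\right|\leq2\beta\omega. \tag{17}$$
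There is a constant $C$, depending only on $\alpha,R,\bar\rho,\beta,\tau_d$, such that the conditions on $\omega$ hold whenever $\omega\geq C(1+\ln\kappa)$. For unit weights, $\omega=C(1+3\ln N)$ suffices.

*Proof:* Measure time from $t_0$. Since $x=pr/(\alpha R)$, it holds that $|x(0)|\leq p$ and that $|x|<2p$ on $\mathcal I$. In particular, $Y(0)\leq\mathrm e^p-1+\Phi^2\leq2\mathrm e^p$. Condition (16) implies $p>40$.

The switching times divide $[0,t]$ into at most $2+t/\tau_d$ intervals, and $Y$ is continuous across them. Applying Proposition 1 on each interval and using (16) gives, for $t\in\mathcal I$,
$$Y(t)\leq2\mathrm e^p\,\Gamma^{2+t/\tau_d}\,\mathrm e^{-\gamma\omega t}\leq\mathrm e^{3p/2-\gamma\omega t/2}.$$
By (4), $\gamma\omega/2=p\beta/(30\alpha R)\geq\frac32p\alpha$. Consequently, on every axis,
$$|x(t)|\leq\ln\left(1+\mathrm e^{\frac32p(1-\alpha t)}\right)\leq\tfrac32p+\ln2<2p. \tag{18}$$
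Thus $\max_i|r_i|$ stays a fixed distance below $2\alpha R$. The state $(z,\hat\nu)$ is bounded by Lemma 2, so $\mathcal I=[0,\infty)$.

For $\alpha t\leq1$, $|x|\leq2p\leq2p\,\mathrm e^{2(1-\alpha t)}$. For $\alpha t\geq1$, (18) gives $|x|\leq\mathrm e^{2(1-\alpha t)}$. In both cases, $|r_i(t)|\leq15\alpha R\,\mathrm e^{-2\alpha t}$. Solving $\dot e_i=r_i-\alpha e_i$ yields $|e_i(t)|\leq16R\,\mathrm e^{-\alpha t}$. Since $\|z\|\leq\max_i(2|e_i|+|r_i|/\alpha)$, the exponential bound in (17) follows. The bound $6R$ follows from Lemma 2, and the input bounds follow from $g_iu_i=\hat\nu_i$.

Finally, the right-hand side of (16) is a fixed positive multiple of $\omega$. The left-hand side is $4\ln\kappa$ plus a term that is independent of $\kappa$ and logarithmic in $\omega$. This proves the existence of $C$. ∎

The result is semi-global because $R$ is arbitrary. The next two corollaries describe what remains when $\beta$ and $\omega$ do not grow with the network at all.

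**Corollary 1.** Under Assumptions 1 and 2 with a static graph, condition (4) alone makes $(e,r,\dot r)=0$ Lyapunov stable. Nearby solutions converge at any exponential rate below $\min\{\alpha,\gamma\omega/2\}$. The neighborhood and the prefactor may depend on $\kappa$.

*Proof:* If $\|z(t_0)\|\leq R$ and $Y(t_0)<2p/\Gamma$ on every axis, Proposition 1 gives $|x|\leq Y\leq\Gamma Y(t_0)\mathrm e^{-\gamma\omega(t-t_0)}$ on $\mathcal I$. Hence $\mathcal I=[t_0,\infty)$. The claims follow from $|v|^2\leq Y$ and $\dot e_i=r_i-\alpha e_i$. ∎

**Corollary 2.** Let Assumptions 1 and 2 hold with a static graph. Suppose each $F_i$ depends only on time, with $\rho\equiv\bar\rho$, and $|e_i(t_0)|,|\dot e_i(t_0)|\leq R_0$. Fix $\beta=20\bar\rho$ and $\omega=1200(\bar\rho+1)\beta$. Then $\alpha$ can be chosen of order $1/(1+\ln\kappa)$ so that all errors converge at rate $\alpha$ and $\sup_{i,t}|e_i(t)|=O\big((1+\ln\kappa)^2\big)$. The constants depend only on $\bar\rho$ and $R_0$.

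*Proof:* Since $F_i$ does not depend on the state, the proof of Lemma 2 is valid with $\Lambda=2\beta$. Then (4) holds for every $\alpha\leq1$ with $R=\bar\rho/(5\alpha^2)$, and $p=10^{-4}\omega/\alpha$. If $1/\alpha$ is a large enough multiple of $1+\ln\kappa$, both (16) and $\|z(t_0)\|\leq R$ hold. The proof of Theorem 1 then applies. ∎

Noise and heterogeneous delays were examined by simulation in [1]. Here they are modeled by allowing wrong signs near zero. The signum is said to have *tolerance* $\delta$ if each $\sigma_i$ is measurable, $|\sigma_i|\leq1$, and on each axis
$$\sigma_i=\operatorname{sgn}\left((Hr)_i\right)\quad\text{whenever}\quad|(Hr)_i|>\delta H_{ii}.$$
This is needed only on $\mathcal I$, where $|\dot r_i|\leq\Phi\beta$. For example, suppose each measurement of $r_i-r_j$ is taken at or after $t_0$, has error at most $\varsigma$, and is at most $\bar\tau$ old. Then $\delta=\varsigma+3\beta\bar\tau$ is a tolerance. This covers sampling and time-varying delays that differ between edges.

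**Theorem 2.** There is an absolute constant $C_0$ with the following property. Under the hypotheses of Theorem 1, let the graph be static and let the signum have tolerance $\delta\leq\beta/(C_0\omega\kappa^2)$. Then every solution with $\|z(t_0)\|\leq R$ satisfies, on its interval of existence,
$$\|z(t)\|\leq47R\,\mathrm e^{-\alpha(t-t_0)}+\frac{C_0\kappa}{\alpha}\sqrt{\frac{\beta\delta}{\omega}} .$$

*Proof:* Assume $\delta>0$, and define
$$\theta\triangleq\sqrt{\varepsilon\omega\delta/\beta},\qquad w\triangleq Hv,\qquad Q\triangleq\sum_iH_{ii}c_i .$$
Then $\theta\leq\kappa\theta\leq C_0^{-1/2}$. Signs can be wrong only on $\mathcal A\triangleq\{i:|s_i|\leq\theta^2H_{ii}\}$.

The proof of Proposition 1 used the value of $\sigma_i$ twice: in $\sigma_is_i=|s_i|$ and in $|s_i|'=\sigma_is_i'$. Accounting for the errors in these identities changes (14) to
$$V'\leq-V/1360+4\theta^2Q+16\varepsilon\sum_{i\in\mathcal A}c_i|w_i| .$$

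The last term is absorbed into an exact derivative; a related device is used for a single system in [16]. Let
$$J\triangleq\theta\sum_ic_iw_i\operatorname{sat}\left(\frac{s_i}{\theta^2H_{ii}}\right).$$
Since $|w_i|\leq2\Phi H_{ii}$ and $|w_i'|\leq4\Phi H_{ii}$, it holds that $|J|\leq3\theta Q$. By Young's inequality,
$$J'\geq\varepsilon\sum_{i\in\mathcal A}\frac{c_iw_i^2}{\theta H_{ii}}-5\theta Q\geq2\varepsilon\sum_{i\in\mathcal A}c_i|w_i|-6\theta Q .$$
Therefore $(V-8J)'\leq-V/1360+52\theta Q$.

By (15), $Q\leq2\mathfrak a(1+Y)\leq2\mathfrak a+68\kappa V$. For sufficiently large $C_0$, it follows that
$$|8J|\leq\frac{V}{100}+48\mathfrak a\theta,\qquad (V-8J)'\leq-\frac V{1400}+104\mathfrak a\theta\leq-\gamma(V-8J)+105\mathfrak a\theta .$$
Integrating and using (15) gives (10) with an added term $C_1\kappa\theta$, where $C_1$ is absolute.

Enlarge $C_0$ so that $C_1\kappa\theta\leq1$ and $C_0\geq30C_1$. The bound on $|x|$ in (18) increases by at most $C_1\kappa\theta$ and remains below $2p$. The rest of the proof of Theorem 1 applies, with $10C_1\kappa\sqrt{\beta\delta/\omega}$ added to the bound on $|r_i|$ and $3/\alpha$ times that amount added to the bound on $\|z\|$. ∎

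## VI. Necessary Growth of the Gains

The lower bounds already hold for the simplest plant. In this section $n=1$, $\ddot q_i=u_i$, $q_0\equiv0$, $t_0=0$, and the graph is static with unit weights.

### A. The Existing 1-Hop RISE Controller

For this plant, the controller of [1] is
$$\begin{aligned}u_i&=k_3\dot\eta_i+k_P\eta_i+a_{i0}\left((k_1+k_2)\dot e_i+(1+k_1k_2)e_i\right)+\hat\nu_i,\\ \dot{\hat\nu}_i&=k_I\eta_i+k_4\operatorname{sgn}(\dot\eta_i+k_1\eta_i),\end{aligned} \tag{19}$$
where $k_1,\dots,k_4>0$, $k_P\triangleq(k_1+k_2)k_3+1$, and $k_I\triangleq k_1+(1+k_1k_2)k_3$.

**Proposition 2.** Consider a path of $N\geq2$ agents pinned at one end. If $k_3<k_1N$, the origin is unstable under (19), for all $k_2$ and $k_4$.

*Proof:* Use $(e,\dot e,\ddot e)$ as the state, let agent $1$ be pinned, and seek solutions $e_i=(i/N)\xi(t)$. Then $\eta_i=0$ for $i<N$ and $\eta_N=\xi/N$. The equation of agent $N$ is
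$$\dddot\xi=-k_4\sigma_N-(k_3\ddot\xi+k_P\dot\xi+k_I\xi)/N,\qquad\sigma_N=\operatorname{sgn}(\zeta),\quad\zeta\triangleq\dot\xi+k_1\xi .$$
The equation of an agent $i<N$ requires $\sigma_i=(i/N)\sigma_N+O(|(\xi,\dot\xi,\ddot\xi)|)$. This lies in $[-1,1]$ near the origin. Hence, in a small ball, every solution of the scalar equation yields a Filippov solution of the network.

Let $b\triangleq k_1-k_3/N>0$. Then $\ddot\zeta=-k_4\sigma_N+b\dot\zeta+\phi$, where $\phi$ is linear in $(\xi,\dot\xi)$. The function $U\triangleq\frac12\dot\zeta^2+k_4|\zeta|-\phi\zeta-\frac b2\zeta\dot\zeta$ satisfies
$$\dot U=\tfrac b2\left(\dot\zeta^2+k_4|\zeta|\right)-\zeta\left(\dot\phi+\tfrac b2\phi+\tfrac{b^2}2\dot\zeta\right).$$
In a sufficiently small ball, $\dot U\geq\frac b8U$. Initial states with $\xi=\dot\xi=0$ and arbitrarily small $\ddot\xi\neq0$ have $U>0$, so their solutions leave the ball. ∎

Since [1] takes $k_1>1/2$, its controller needs $k_3>N/2$ even for local stability. By Corollary 1, the gains of (3) need no growth for that purpose.

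### B. General RISE-type Controllers

Fix $R,M,T>0$. A controller *meets the specification* if, from every initial state with $|e(0)|,|\dot e(0)|\leq R$, it has a solution satisfying
$$|\dot e(t)|\leq M\ \text{ on }[0,T],\qquad|e(T)|\leq R/4. \tag{20}$$

**Definition 1.** Let $L>0$ and $m\in[1,2]$. A controller belongs to $\mathcal C(L,m)$ if all unpinned agents apply the same causal law $\eta_i\mapsto u_i$, and the following holds for some $\alpha\geq0$. For any two $C^1$ histories $\eta,\eta^\circ$ with equal value and derivative at $t=0$, the corresponding inputs satisfy
$$|u(t)-u^\circ(t)|\leq L\Big(\max_{[0,t]}|\dot\eta-\dot\eta^\circ|+(t-t_*)_+^m\Big),\qquad t\in[0,T]. \tag{21}$$
Here $t_*\in[0,\infty]$ is the first time at which $(\dot\eta+\alpha\eta)(\dot\eta^\circ+\alpha\eta^\circ)\leq0$. The law may depend on time and on the graph. Pinned agents are unrestricted.

The first term in (21) allows Lipschitz feedback with memory, and the second allows a signum integrated $m$ times. With a common initial controller state:

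- The law (19) has $m=1$ and $L=\max\{k_3+k_PT+k_IT^2,\,2k_4\}$.
- The law (3) has $m=1$ and $L=2\beta\omega$.
- A PID law, with or without a twice-integrated signum, admits $m=2$.

**Theorem 3.** There are constants $C_2,N_0>0$, depending only on $R,M,T$, such that for $N\geq N_0$ every controller in $\mathcal C(L,m)$ that meets (20) satisfies

1. $L\geq C_2\ln N$ on a complete binary tree whose leaves are pinned;
2. $L\geq C_2N^{m-1}$ on a path pinned at one end;
3. $L\geq C_2N$ on the directed path, where $\eta_i=q_{i-1}-q_i$.

The proof bounds the speed at which information leaves the pinned agents, in the spirit of [15]. The idea of giving identical agents identical measurements is used for sampled chains in [7].

*Proof:* Let $l(i)$ be the distance from agent $i$ to the pinned set, and let $D\triangleq\max_il(i)$. Each agent $i$ senses at most three other agents, and each of them has $l(j)\geq l(i)-1$.

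Define $\psi\in\mathbb R^N$ to vanish at the pinned agents and to increase from level $l-1$ to level $l$ by $1-2^{l-D-1}$, $D-l+1$, or $1$ in the three cases, respectively. Then $(H\psi)_i=1$ at every unpinned agent. Also $|\psi|\leq\Psi$, where $\Psi\triangleq D$, $D^2$, or $D$, respectively.

Let $\mu\triangleq R/(2\Psi)$ and consider the two admissible initial states
$$\dot e(0)=\mu\psi,\qquad e(0)=\mu\psi\pm\tfrac R2\mathbf 1 .$$
In both, every unpinned agent has $\eta_i(0)=\dot\eta_i(0)=\mu$. Let $u^\circ$ be the response of the common law to $\eta^\circ(t)=\mu(1+t)$. Along a solution satisfying (20) from either state, define
$$\tilde u_i\triangleq u_i-u^\circ,\qquad\xi_i\triangleq\dot\eta_i-\mu,\qquad\lambda\triangleq\frac D{2T},\qquad\|f\|_\lambda\triangleq\sup_{[0,T]}\mathrm e^{-\lambda t}|f(t)| .$$

If $t_*\leq T$ for an unpinned agent, then $\dot\eta_i$ vanishes at some time in $[0,t_*]$. Hence $\mathrm e^{-\lambda t_*}\leq\|\xi_i\|_\lambda/\mu$. Since $\mathrm e^{-\lambda t}(t-t_*)_+^m\leq\lambda^{-m}\mathrm e^{-\lambda t_*}$, (21) gives
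$$\|\tilde u_i\|_\lambda\leq\tilde L\|\xi_i\|_\lambda,\qquad\tilde L\triangleq L\left(1+\frac1{\mu\lambda^m}\right).$$
The same bound is immediate if $t_*>T$.

For $l(i)\geq2$, all sensed agents are unpinned, so $\dot\xi_i=\sum_ja_{ij}(\tilde u_j-\tilde u_i)$ with $\xi_i(0)=0$. Therefore $A_l\triangleq\max_{l(i)\geq l}\|\xi_i\|_\lambda$ satisfies
$$A_l\leq\frac{6\tilde L}{\lambda}A_{l-1}\quad(l\geq2),\qquad A_1\leq6M+R .$$

Suppose that $6\tilde L\leq\lambda/\mathrm e$. An agent with $l(i)=D$ then has $\|\tilde u_i\|_\lambda\leq\lambda\mathrm e^{-D}(6M+R)$, and so
$$\Big|\int_0^T(T-t)\tilde u_i(t)\,dt\Big|\leq T(6M+R)\mathrm e^{-D/2}.$$
Its errors at time $T$ in the two runs thus differ by at least $R-2T(6M+R)\mathrm e^{-D/2}$. This exceeds $R/2$ for large $D$, contradicting (20).

Hence $\tilde L>\lambda/(6\mathrm e)$. It follows that $L$ is at least a positive constant times $\min\{D,\,D^{m+1}/\Psi\}$. The three claims follow because $N=2^{D+1}-1$ for the tree and $N=D+1$ for the paths. ∎

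Apply Theorem 1 with $\alpha=1$ and radius $2R$. Then (3) meets (20) with $M=12R$, $T=6$, and $L=O(\log N)$ on every undirected unit-weight graph connected to the target. For this specification, the smallest worst-case gain in the class $\mathcal C(L,1)$ is therefore $\Theta(\log N)$.

Adding analog Lipschitz feedback to the sign cannot improve this order. Removing the signum, integrating it a second time, or admitting directed graphs raises the requirement to at least order $N$.

## VII. Conclusion

A leaky integral of the sign of the 1-hop error yields semi-global exponential target tracking on undirected networks. With unit weights and a bandwidth of order $\log N$, the input amplitude and the error envelope of every agent are independent of the network. This order is optimal in the worst case for the RISE-type class of Definition 1, whereas the earlier 1-hop design needs a linearly growing gain on paths. The analysis rests on a $P$-function with state-dependent weights, which turns an ensemble energy estimate into a bound for each agent.

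The numerical constants are conservative, and the proven tolerance to noise and delay decreases polynomially with the network size. The optimal tolerance, and the optimal gain growth for controllers outside Definition 1, are not determined here.

## References

[1] C. F. Nino, O. S. Patil, S. C. Edwards, and W. E. Dixon, "Distributed RISE-based control for exponential heterogeneous multi-agent target tracking of second-order nonlinear systems," *IEEE Control Syst. Lett.*, vol. 9, 2025. arXiv:2503.14418.

[2] B. Xian, D. M. Dawson, M. S. de Queiroz, and J. Chen, "A continuous asymptotic tracking control strategy for uncertain nonlinear systems," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] O. S. Patil, A. Isaly, B. Xian, and W. E. Dixon, "Exponential stability with RISE controllers," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[4] J. R. Klotz, Z. Kan, J. M. Shea, E. L. Pasiliao, and W. E. Dixon, "Asymptotic synchronization of a leader-follower network of uncertain Euler-Lagrange systems," *IEEE Trans. Control Netw. Syst.*, vol. 2, 2015.

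[5] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023.

[6] J. Hansson and E. Tegling, "Closed-loop design for scalable performance of vehicular formations," *IEEE Trans. Control Netw. Syst.*, 2025.

[7] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858.

[8] R. Aldana-López, "Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems," arXiv:2609.12250, 2026.

[9] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, 2006.

[10] G. Chen, F. L. Lewis, and L. Xie, "Finite-time distributed consensus via binary control protocols," *Automatica*, vol. 47, 2011.

[11] Y. Cao and W. Ren, "Distributed coordinated tracking with reduced interaction via a variable structure approach," *IEEE Trans. Autom. Control*, vol. 57, 2012.

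[12] D. V. Anosov, "Stability of the equilibrium positions in relay systems," *Autom. Remote Control*, vol. 20, 1959.

[13] L. Fridman and A. Levant, "Higher order sliding modes," in *Sliding Mode Control in Engineering*. Marcel Dekker, 2002.

[14] E. B. Davies, "Explicit constants for Gaussian upper bounds on heat kernels," *Amer. J. Math.*, vol. 109, 1987.

[15] E. H. Lieb and D. W. Robinson, "The finite group velocity of quantum spin systems," *Commun. Math. Phys.*, vol. 28, 1972.

[16] O. S. Patil, "Output feedback RISE controllers with exponential tracking," arXiv:2612.14362, 2026.

[17] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
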